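# Fair Domain Generalization: Sharp Information-Theoretic Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Fair domain generalization (FairDG) asks for a classifier that stays accurate and fair on a domain absent from training. Lian et al. (2025) bound the equalized odds (EOD) violation on that domain by a shift term and two mutual information (MI) terms. We show that their bound can fail when group frequencies vary across source domains, and we replace it with one that allows such variation. Where their proof applies, our bound removes one MI term and strictly lowers the coefficient of the other, except for two balanced groups, where that coefficient is optimal. For every class–group distribution, our coefficient in this setting is within 2.8% of the best possible. We obtain the best constant exactly for two classes, for at most three groups, and for equally frequent groups. For balanced data with at least as many classes as groups, we also determine the exact worst-case violation at every level of MI and shift. The main tool is a new Pinsker inequality for several distributions with unequal weights.

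## 1 Introduction

Many fair learning methods penalize the MI between predictions and a sensitive attribute, whereas an audit compares prediction rates between pairs of groups. A guarantee must convert the first quantity into the second. In FairDG it must also survive a change of domain.

For $K$ classes and $m$ groups, Theorem 2 of Lian et al. (2025) states that the target EOD violation obeys

$$
\Delta_T\le \frac{\sqrt{2I_G}}{r}+2\epsilon+\frac{\sqrt{2I_D}}{r},\qquad r=Km\min_{y,g}p(y,g)\le 1. \tag{1}
$$

Here $I_G=I(G;\hat Y\mid Y,D)$, $I_D=I(D;\hat Y\mid Y,G)$, and $\epsilon$ measures the distance from the target to the source mixture. Their proof is valid when the source domain $D$ is independent of the label and group $(Y,G)$. Without that condition, (1) can be false (Appendix D). Under that condition, our main theorem implies

$$
\Delta_T\le \sqrt{\frac{m+1}{3(m-1)}}\,\sqrt{\frac{2I_G}{r}}+2\epsilon. \tag{2}
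$$

The full theorem uses every group frequency and needs no independence. This paper makes three contributions.

(1) We prove an EOD bound that permits dependence between domains, labels and groups, and that compares the target with any affine combination of the sources. We give a companion bound for the risk.

(2) We prove lower bounds that determine the best coefficient of $\sqrt{I_G}$ up to the factor $\sqrt{19/18}<1.028$, and in several cases exactly, in a setting that contains the independent case.

(3) We find the exact worst-case violation for balanced data.

## 2 Related Works

Pham et al. (2023) gave FairDG bounds for binary labels and groups using Jensen–Shannon distances. Chen et al. (2022) studied fairness under bounded shifts. The closest work is Lian et al. (2025), whose setting and information measures we adopt. Albuquerque et al. (2019) compare a target with convex combinations of the sources, and Krueger et al. (2021) and Rosenfeld et al. (2022) use affine combinations.

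Within a single distribution, Gupta et al. (2021) control statistical parity by MI. Lian et al. (2026, Theorem 1) show that multi-group EOD is at most a constant times the square root of a conditional MI. Corollary 1 and Theorem 3 below determine the smallest such constant to within 2.8%.

Optimal Pinsker inequalities for two distributions are known (Gilardoni 2006; Reid and Williamson 2009). For $m$ distributions, we start from the classical rank formula for Gini's mean difference, whose comparison with the variance goes back to Glasser (1961). We then use the variational method familiar from Xu and Raginsky (2017). With equal weights, this reduces the problem to strict sub-Gaussianity of the discrete uniform law (Atouani et al. 2025). Unequal weights give each group a different exponential tilt, and Lemmas 2 and 3 supply the new argument needed for that case.

## 3 Problem Formulation

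| Symbol | Description |
|---|---|
| $K\ge2,\ m\ge2,\ N\ge1$ | Numbers of classes, groups and source domains |
| $X,Y,G,D$ | Input, label, group and source domain |
| $\hat Y=\hat f(X)\in\mathcal Y$ | Prediction |
| $p_{ygd}$ | Source law of $(Y,G,D)$, with marginals $p_{yg}$ and $p_d$ |
| $P_{ygd},\ P^T_{yg}$ | Law of $X$ given $(y,g)$ in source $d$ and in the target |
| $Q_{ygd},\ Q^T_{yg}$ | The corresponding laws of $\hat Y$ |
| $Q_{yg},\ R_{yd}$ | Source laws of $\hat Y$ given $(y,g)$ and given $(y,d)$ |

**Assumption 1.** All domains have the same classes and groups, and every $p_{ygd}$ is positive.

Logarithms are natural. For possibly signed measures, $\delta(P,P')$ is half the total mass of $|P-P'|$. The two MI terms are

$$
I_G=\sum_{y,g,d}p_{ygd}\,\mathrm{KL}(Q_{ygd}\|R_{yd}),\qquad I_D=\sum_{y,g,d}p_{ygd}\,\mathrm{KL}(Q_{ygd}\|Q_{yg}).
$$

**Domain Generalization:** For a loss $\mathcal L(\hat Y,Y)\in[0,C]$, let $\mathcal R_d$ and $\mathcal R_T$ be the risks in source $d$ and in the target. Put $\mathcal R_S=\sum_dp_d\mathcal R_d$.

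**Algorithmic Fairness:** For a tuple $Q=(Q_1,\dots,Q_m)$, write $S(Q)=\sum_{g<g'}\|Q_g-Q_{g'}\|_1$. The EOD violation of Lian et al. (2025) is

$$
\Delta_T=\frac1M\sum_yS\big((Q^T_{yg})_g\big),\qquad M=Km(m-1).
$$

For real weights $w_{ygd}$ with $\sum_dw_{ygd}=1$, define the shift

$$
\epsilon(w)=\frac1{Km}\sum_{y,g}\delta\Big(P^T_{yg},\sum_dw_{ygd}P_{ygd}\Big).
$$

The choice $w_{ygd}=p_d$ gives the $\epsilon$ in (1).

## 4 Theoretical Bounds

Lemmas and proofs are in Appendices A–C. We begin with the risk, where the argument is elementary.

**Theorem 1 (upper bound for the target risk).** For real weights $v_d$ with sum one, let $\chi^2(v)=\sum_d(v_d-p_d)^2/p_d$. Then

$$
\mathcal R_T\le \mathcal R_S+C\,\delta\Big(P_T^{X,Y},\sum_dv_dP_d^{X,Y}\Big)+C\sqrt{\tfrac12\chi^2(v)\,I(D;\hat Y,Y)}.
$$

**Takeaways:** At $v_d=p_d$, this is Theorem 1 of Lian et al. (2025) with its MI term deleted. Domain invariance matters because it lets us move the reference mixture toward the target at low cost.

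For fairness we need two weighted sums. Given $t\in(0,\infty)^m$, sort its entries as $t_{(1)}\ge\dots\ge t_{(m)}$ and set

$$
V(t)=(m-1)^2\big(t_{(1)}+t_{(2)}\big)+\sum_{j=3}^m(m-j)(m-j+1)\,t_{(j)},
$$

$$
V_0(t)=\sum_{j=1}^m\big(m+1-2\lceil j/2\rceil\big)^2\,t_{(j)}.
$$

In each sum, the coefficients add up to $m(m^2-1)/3$. Write $t_{yd}=(1/p_{ygd})_g$.

**Theorem 2 (upper bound for the target EOD violation).** Let $u_{yd}$ and $w_{ygd}$ be any real weights with $\sum_du_{yd}=\sum_dw_{ygd}=1$. Then

$$
\Delta_T\le\underbrace{\alpha(u)\sqrt{I_G}}_{\textbf{Term (1)}}+\underbrace{2\epsilon(w)}_{\textbf{Term (2)}}+\underbrace{\beta(u,w)\sqrt{I_D}}_{\textbf{Term (3)}},
$$

where

$$
\alpha(u)^2=\frac2{M^2}\sum_{y,d}u_{yd}^2\,V(t_{yd}),\qquad
\beta(u,w)^2=\frac2{K^2m^2}\sum_{y,g,d}\frac{(w_{ygd}-u_{yd})^2}{p_{ygd}}.
$$

Let $\alpha_0(u)$ be defined like $\alpha(u)$, with $V_0$ in place of $V$. If $K=2$, the bound holds with $\alpha_0(u)$.

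**Term (1)** accounts for unfairness within the sources and gives the rarest groups the largest coefficients. **Term (2)** is the part of the target that the chosen combination of sources does not explain. **Term (3)** is the cost of using different combinations for different groups. It vanishes when $w_{ygd}=u_{yd}$, in which case we write $\epsilon(u)$ for the shift.

The theorem also holds for equal opportunity, with $\alpha_0$ for every $K$. To see this, run the proof with the binary output $\mathbf 1\{\hat Y=y\}$ in class $y$, which increases neither MI term.

**Takeaways:** The bound holds for all $u,w$ at once, so the learner need not know the best weights. Choosing $u=w=p_d$ keeps the shift term of (1) and removes $I_D$.

**Corollary 1 (pooled sources).** Let $\bar w_{ygd}=p(d\mid y,g)$ and $\kappa^2=2M^{-2}\sum_yV\big((1/p_{yg})_g\big)$. Then

$$
\Delta_T\le\kappa\sqrt{I(G;\hat Y\mid Y)}+2\epsilon(\bar w),\qquad \kappa^2\le\frac{2(m+1)}{3(m-1)\,r}.
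$$

If $D$ is independent of $(Y,G)$ and $u_{yd}=p_d$, then $\alpha(u)=\kappa$, and (2) follows.

## 5 An Information-Theoretic View

The chain rule gives $I(G;\hat Y\mid Y)\le I(D;\hat Y\mid Y)+I_G$. These are the two quantities that the method of Lian et al. (2025) seeks to reduce. Corollary 1 therefore justifies their MI objective even where (1) fails.

We next ask how much any bound could extract from $I_G$. Fix $p$ and $u$. Let $\alpha^*(u)$ be the least constant such that

$$
\Delta_T\le\alpha^*(u)\sqrt{I_G}+2\epsilon(u)
$$

for all input spaces, conditional input laws and classifiers.

**Theorem 3 (optimality).** Assume one of the following.

- (a) For each $y$, a single ordering of the groups sorts $(p_{ygd})_g$ for all $d$.
- (b) $K\ge2N$ and $u\ge0$.

Then

$$
\alpha_0(u)\le\alpha^*(u)\le\alpha(u)\le\sqrt{19/18}\;\alpha_0(u).
$$

Moreover, $\alpha^*(u)=\alpha_0(u)$ if $K=2$, if $m\le3$, or if $p_{ygd}$ does not depend on $g$. The factor $2$ on the shift cannot be lowered, whatever the coefficient of $\sqrt{I_G}$.

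Without (a) or (b), we still have $\alpha^*(u)\ge\alpha(u)/\sqrt3$.

Condition (a) holds whenever $D$ is independent of $(Y,G)$. It also holds when $N=1$, so the constant $\kappa$ in Corollary 1 is within 2.8% of optimal for **every** distribution of classes and groups.

A square-root bound must become loose when the MI is large, since $\Delta_T\le1$. For balanced data we can find the entire curve. Let $U_n$ be the uniform law on

$$
\mathcal A_n=\{1-n,\,3-n,\dots,n-1\}.
$$

Maximizing over laws $\mu,\tau$ on $\mathcal A_m$, define

$$
\Phi_m(i,e)=\frac1{m-1}\max\big\{\mathbb E_{a\sim\tau}[a]:\ \mathrm{KL}(\mu\|U_m)\le i,\ \ \delta(\tau,\mu)\le e\big\}.
$$

**Theorem 4 (exact worst case).** Let $p_{ygd}=p_d/(Km)$, and let $\epsilon$ be the shift for $w_{ygd}=p_d$. If $I_G\le i$ and $\epsilon\le e$, then $\Delta_T\le\Phi_m(i,e)$. If $K\ge m$, equality is attained for every $i,e\ge0$ by an example with $I_D=0$.

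In particular, put $\Lambda(s)=\log\frac{\sinh ms}{m\sinh s}$. For $s>0$ and $e\le \exp(-(m-1)s)\sinh s/\sinh ms$,

$$
\Phi_m\big(s\Lambda'(s)-\Lambda(s),\,e\big)=\frac{m\coth ms-\coth s}{m-1}+2e.
$$

For $m=2$ and $e=0$, this recovers the known tight relation between Jensen–Shannon divergence and total variation (Reid and Williamson 2009).

**Takeaways:** For balanced data with $K\ge m$, no bound based only on upper limits for $I_G$, $I_D$ and $\epsilon$ can improve on $\Phi_m$.

## 6 Conclusion

We have corrected and sharpened the MI bound for fairness on an unseen domain. When domains are pooled, or are independent of labels and groups, its coefficient is now known to within 2.8% in general and exactly in several common cases. The exact constant remains open for general frequencies with $m\ge4$ and $K\ge3$, and Appendix D shows that it can exceed $\alpha_0$. We make no optimality claim for $\beta$. As in Lian et al. (2025), all bounds concern population quantities.

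---

# Supplementary Material

## Overview

Appendix A states the lemmas, Appendix B derives the theorems from them, and Appendix C proves them. Appendix D contains comparisons and two counterexamples.

We use data processing for KL and $\delta$, Pinsker's inequality $\|Q-R\|_1\le\sqrt{2\,\mathrm{KL}(Q\|R)}$, and the Donsker–Varadhan inequality

$$
\mathbb E_Q\phi\le \mathrm{KL}(Q\|R)+\log\mathbb E_Re^{\phi}. \tag{DV}
$$

## A. Lemmas

A *score vector* $A=(A_1,\dots,A_m)$ lists the elements of $\mathcal A_m$ in some order. Its entries sum to zero, and $-A$ is also a score vector. By the rearrangement inequality, $V_0(t)=\max_A\sum_gA_g^2t_g$.

For a finitely supported law $\nu$ on $\mathbb R$ and $t>0$, put

$$
\Gamma_\nu(t)=\frac1t\log\mathbb E_{a\sim\nu}e^{ta},\qquad \Gamma_n=\Gamma_{U_n}.
$$

**Lemma 1.** For real $x_1,\dots,x_m$,

$$
\sum_{g<g'}|x_g-x_{g'}|=\max_A\sum_gA_gx_g,
$$

where $A$ ranges over score vectors.

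**Lemma 2.** Let $1\le n\le m$ be an integer, and let $\rho$ be a law on $\mathcal A_m$ whose atoms have mass at most $1/n$. Then $\Gamma_\rho-\Gamma_n$ is nondecreasing on $(0,\infty)$.

**Lemma 3.** Let $\nu_1,\dots,\nu_m$ be laws on $\mathcal A_m$ with average $U_m$. For every $t\in(0,\infty)^m$,

$$
\sum_g\Gamma_{\nu_g}(t_g)\le\tfrac12V(t).
$$

**Lemma 4 (multi-group Pinsker inequality).** Let $Q_1,\dots,Q_m,R$ be laws on a finite set, and let $q_1,\dots,q_m>0$. Then

$$
S(Q)^2\le2\,V\big((1/q_g)_g\big)\sum_gq_g\,\mathrm{KL}(Q_g\|R).
$$

On a two-point set, $V$ may be replaced by $V_0$.

**Lemma 5.** For every $t\in(0,\infty)^m$, we have $V_0(t)\le V(t)\le\frac{19}{18}V_0(t)$. Also $V(t)=V_0(t)$ if $m\le3$ or $t$ is constant.

## B. Proofs of Theorems

**Proof of Theorem 1.** The signed measure $P_T^{X,Y}-\sum_dv_dP_d^{X,Y}$ has total mass zero, and the loss lies in $[0,C]$. Hence

$$
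\mathcal R_T-\sum_dv_d\mathcal R_d\le C\,\delta\Big(P_T^{X,Y},\sum_dv_dP_d^{X,Y}\Big).
$$

Let $k_d=\mathrm{KL}(P_d^{\hat Y,Y}\|P^{\hat Y,Y})$, so that $\sum_dp_dk_d=I(D;\hat Y,Y)$. Pinsker's inequality gives $|\mathcal R_d-\mathcal R_S|\le C\sqrt{k_d/2}$. By Cauchy–Schwarz,

$$
\sum_dv_d\mathcal R_d-\mathcal R_S=\sum_d(v_d-p_d)(\mathcal R_d-\mathcal R_S)\le C\sqrt{\tfrac12\chi^2(v)\sum_dp_dk_d}.
$$

Add the two displays. ∎

**Proof of Theorem 2.** On tuples of real vectors, $S$ is a seminorm and satisfies $S(Q)\le(m-1)\sum_g\|Q_g\|_1$. Since $\sum_d(w_{ygd}-u_{yd})=0$, we can write

$$
Q^T_{yg}=\sum_du_{yd}Q_{ygd}+E_{yg}+F_{yg},
$$

where

$$
E_{yg}=Q^T_{yg}-\sum_dw_{ygd}Q_{ygd},\qquad F_{yg}=\sum_d(w_{ygd}-u_{yd})(Q_{ygd}-Q_{yg}).
$$

It follows that

$$
M\Delta_T\le\sum_{y,d}|u_{yd}|\,S\big((Q_{ygd})_g\big)+(m-1)\sum_{y,g}\|E_{yg}\|_1+(m-1)\sum_{y,g}\|F_{yg}\|_1. \tag{3}
$$

For **Term (1)**, let $J_{yd}=\sum_gp_{ygd}\mathrm{KL}(Q_{ygd}\|R_{yd})$. These numbers sum to $I_G$. Lemma 4 and Cauchy–Schwarz bound the first sum in (3) by

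$$
\sum_{y,d}|u_{yd}|\sqrt{2V(t_{yd})J_{yd}}\le M\alpha(u)\sqrt{I_G}.
$$

If $K=2$, Lemma 4 allows $V_0$, and hence $\alpha_0$.

For **Term (2)**, pushing a signed measure through $\hat f$ cannot increase its variation. Thus $\sum_{y,g}\|E_{yg}\|_1\le2Km\,\epsilon(w)$.

For **Term (3)**, Pinsker's inequality and Cauchy–Schwarz give

$$
\sum_{y,g}\|F_{yg}\|_1\le\sum_{y,g,d}|w_{ygd}-u_{yd}|\sqrt{2\,\mathrm{KL}(Q_{ygd}\|Q_{yg})}\le Km\,\beta(u,w)\sqrt{I_D}.
$$

Substitute these three estimates into (3) and divide by $M$. ∎

**Proof of Corollary 1.** Merge the sources into one domain. Its conditional input laws are $\sum_d\bar w_{ygd}P_{ygd}$. Theorem 2 with $N=1$ gives the first inequality. The second follows from $V(t)\le\frac13m(m^2-1)\max_gt_g$.

If $p_{ygd}=p_{yg}p_d$, then $V(t_{yd})=V((1/p_{yg})_g)/p_d$. Substituting $u_{yd}=p_d$ gives $\alpha(u)=\kappa$. ∎

**Proof of Theorem 3.** The upper bounds follow from Theorem 2 and Lemma 5. For the lower bound, take $\mathcal X=\mathcal Y$ and let $\hat f$ be the identity.

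*Source laws.* For each $(y,d)$, choose a score vector $(A_{ygd})_g$ with $\sum_gA_{ygd}^2/p_{ygd}=V_0(t_{yd})$. For each $d$, choose two distinct letters $z_d^+,z_d^-\in\mathcal Y$. Under (a), make both the scores and the letters independent of $d$. Under (b), make all $2N$ letters distinct. For small $\eta>0$, set

$$
Q_{ygd}(z_d^\pm)=\frac12\pm\eta\,\frac{u_{yd}A_{ygd}}{p_{ygd}},\qquad W=\sum_{y,g,d}\frac{u_{yd}^2A_{ygd}^2}{p_{ygd}}>0.
$$

Because scores sum to zero, $R_{yd}$ is uniform on $\{z_d^+,z_d^-\}$. The divergence of $(\frac12+x,\frac12-x)$ from the uniform law is $2x^2+O(x^4)$. Therefore

$$
I_G=2\eta^2W+O(\eta^4).
$$

*Target laws.* Fix $0\le e\le1/(4mN)$. Begin with $\sum_du_{yd}Q_{ygd}$, which is a probability vector in both cases when $\eta$ is small. For each $y$, choose $d$ with $u_{yd}\ge1/N$, and take the group with $A_{ygd}=m-1$. In that group, move mass $me$ from $z_d^-$ to $z_d^+$. This is possible because $z_d^-$ has mass at least $1/(2N)-O(\eta)$. Call the resulting laws $Q^T_{yg}$. They satisfy $\epsilon(u)=e$.

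*The violation.* Apply Lemma 1 at the letter $z_d^\pm$ with the score vector $(\pm A_{ygd})_g$. This assignment is consistent under either (a) or (b). Summing over letters and classes gives $M\Delta_T\ge2\eta W+2Me$. As $\eta\to0$, this becomes

$$
\Delta_T\ge(1-o(1))\frac{\sqrt{2W}}M\sqrt{I_G}+2e. \tag{4}
$$

Here $\sqrt{2W}/M=\alpha_0(u)$. Taking $e=0$ proves $\alpha^*\ge\alpha_0$. Fixing $e>0$ and letting $\eta\to0$ shows that the factor $2$ is necessary. The equality cases now follow from Lemma 5 and the binary part of Theorem 2.

*General $p$ and $u$.* Use one common pair of letters. Choose scores independent of $d$ that maximize $W$. The proof of (4) is the same as in case (a). Comparing the maximum with the average over all score vectors gives

$$
W\ge\frac{m^2-1}3\sum_{y,g,d}\frac{u_{yd}^2}{p_{ygd}}\ge\frac13\sum_{y,d}u_{yd}^2V(t_{yd}),
$$

where the last step uses $V(t)\le(m-1)^2\sum_gt_g$. Hence $\alpha^*\ge\alpha/\sqrt3$. ∎

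If $p_{ygd}=p_{yg}p_d$ and $u_{yd}=p_d$, the examples in case (a) have $I_D=0$. So keeping a term in $I_D$, as (1) does, cannot bring the coefficient of $\sqrt{I_G}$ below $\alpha_0$.

**Proof of Theorem 4.** For each class $y$ and letter $z$, choose a score vector $(A_{yg}(z))_g$ that attains the maximum in Lemma 1 for $(Q^T_{yg}(z))_g$. Draw $(Y,G,D)\sim p$, and consider the law of $A_{YG}(Z)$ in three experiments.

- If $Z\sim Q^T_{YG}$, call this law $\tau$.
- If $Z\sim Q_{YGD}$, call it $\mu$.
- If $Z\sim R_{YD}$, it equals $U_m$, because $G$ is then uniform and independent of $(Y,D,Z)$.

Lemma 1 gives $\Delta_T=\mathbb E_\tau[a]/(m-1)$. The joint laws of $(Y,G,D,Z)$ in the first two experiments are at distance at most $\epsilon$. The KL divergence of the second joint law from the third is $I_G$. Data processing gives $\delta(\tau,\mu)\le e$ and $\mathrm{KL}(\mu\|U_m)\le i$, which proves the upper bound.

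For equality, take a maximizing pair $(\mu,\tau)$, which exists by compactness. Index $\mathcal A_m=\{a_j\}$, the groups, and $m$ of the $K$ letters by $\mathbb Z_m$. Let $\hat f$ be the identity, and set

$$
Q_{ygd}(z)=\mu(a_{z+g}),\qquad Q^T_{yg}(z)=\tau(a_{z+g}).
$$

Each $R_{yd}$ is uniform on the $m$ letters. Thus $I_G=\mathrm{KL}(\mu\|U_m)$, $I_D=0$ and $\epsilon=\delta(\tau,\mu)$. Lemma 1 with the scores $(a_{z+g})_g$ gives $\Delta_T\ge\mathbb E_\tau[a]/(m-1)=\Phi_m(i,e)$.

For the explicit formula, note that $\Lambda(s)=\log\mathbb E_{U_m}e^{sa}$, and let $i=s\Lambda'(s)-\Lambda(s)$. By (DV), every feasible pair satisfies $\mathbb E_\mu[a]\le\Lambda'(s)$. Hence $\mathbb E_\tau[a]\le\Lambda'(s)+2(m-1)e$. Equality holds when $\mu(a)\propto\exp(sa)$ and $\tau$ is obtained from $\mu$ by moving mass $e$ from $1-m$ to $m-1$. The condition on $e$ says that this much mass is available. ∎

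## C. Proofs for the Lemmas

**Proof of Lemma 1.** Every score vector satisfies $A_g=\sum_{g'}\operatorname{sign}(A_g-A_{g'})$. Therefore

$$
\sum_gA_gx_g=\sum_{g<g'}\operatorname{sign}(A_g-A_{g'})(x_g-x_{g'})\le\sum_{g<g'}|x_g-x_{g'}|.
$$

Equality holds when $A$ is ordered like $x$. ∎

**Proof of Lemma 2.** First suppose that $\rho$ is uniform on $n$ points $x_1<\dots<x_n$. Their gaps are at least $2$, so $h_j=x_j-2j$ is nondecreasing. For $\theta\in[0,1]$, let $\rho_\theta$ be uniform on the points $x_j^\theta=2j+\theta h_j$.

Fix $t>0$, and let $\pi_\theta$ be the law on $\{1,\dots,n\}$ with $\pi_\theta(j)\propto e^{tx_j^\theta}$. Differentiating in $t$ gives

$$
t^2\,\Gamma'_{\rho_\theta}(t)=t\,\mathbb E_{\pi_\theta}[x^\theta]-\log\Big(\frac1n\sum_je^{tx_j^\theta}\Big).
$$

The $\theta$-derivative of the right side is $t^2\operatorname{Cov}_{\pi_\theta}(x^\theta,h)$. It is nonnegative, because both sequences are nondecreasing in $j$. Now $\rho_1=\rho$, while $\rho_0$ is a translate of $U_n$. Translation changes $\Gamma$ only by a constant. Hence $\Gamma'_\rho(t)\ge\Gamma'_n(t)$.

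Next consider the polytope of laws on $\mathcal A_m$ with all masses at most $1/n$. A vertex has at most one mass strictly between $0$ and $1/n$. Since the masses sum to one, it has none. So a general $\rho$ is a mixture $\sum_k\lambda_k\rho^{(k)}$ of uniform laws on $n$ points.

Fix $0<s<t$, and let $\gamma=\Gamma_n(t)-\Gamma_n(s)$. The first case and the convexity of $x\mapsto x^{t/s}$ give

$$
\mathbb E_\rho e^{ta}\ge e^{t\gamma}\sum_k\lambda_k\big(\mathbb E_{\rho^{(k)}}e^{sa}\big)^{t/s}\ge e^{t\gamma}\big(\mathbb E_\rho e^{sa}\big)^{t/s}.
$$

Taking logarithms and dividing by $t$ yields $\Gamma_\rho(t)-\Gamma_\rho(s)\ge\gamma$. ∎

**Proof of Lemma 3.** Relabel the groups so that $t_1\ge\dots\ge t_m$. Below, terms with a zero prefactor are omitted.

*Step 1: uniform laws.* Let $\ell(x)=\log(\sinh x/x)$. Summing a geometric series gives $s\Gamma_n(s)=\ell(ns)-\ell(s)$. Euler's product for $\sinh$ gives, for $x>0$,

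$$
\ell'(x)=\sum_{k\ge1}\frac{2x}{k^2\pi^2+x^2}\le\frac x3.
$$

Thus $\Gamma_n(s)-\Gamma_{n'}(s)\le s(n^2-n'^2)/6$ whenever $n\ge n'\ge1$. Since $\Gamma_1=0$, using $n'=1$ and $n'=n-1$ gives

$$
n\Gamma_n(s)-(n-1)\Gamma_{n-1}(s)\le\frac s6\big[n^2-1+(n-1)(2n-1)\big]=\frac s2\,n(n-1). \tag{5}
$$

*Step 2: removing one group at a time.* Put $n_g=m-g+1$, and define

$$
\rho_g=\frac1{n_g}\sum_{h\ge g}\nu_h,\qquad \xi_g=\Gamma_{\rho_g}-\Gamma_{n_g}.
$$

The sum of all the $\nu_h$ is the counting measure on $\mathcal A_m$. So every atom of $\rho_g$ has mass at most $1/n_g$, and $\xi_g$ is nondecreasing by Lemma 2. Also $\xi_1=0$.

Since $n_g\rho_g=\nu_g+n_{g+1}\rho_{g+1}$, concavity of the logarithm gives

$$
\Gamma_{\nu_g}(t_g)\le n_g\Gamma_{\rho_g}(t_g)-n_{g+1}\Gamma_{\rho_{g+1}}(t_g).
$$

Summing over $g$ and regrouping,

$$
\sum_g\Gamma_{\nu_g}(t_g)\le\sum_{g=1}^m\big[n_g\Gamma_{n_g}(t_g)-n_{g+1}\Gamma_{n_{g+1}}(t_g)\big]+\sum_{g=2}^mn_g\big[\xi_g(t_g)-\xi_g(t_{g-1})\big].
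$$

The last sum is nonpositive because $t_g\le t_{g-1}$. By (5),

$$
\sum_g\Gamma_{\nu_g}(t_g)\le\frac12\sum_g(m-g)(m-g+1)\,t_g. \tag{6}
$$

*Step 3: the first group.* Let $\psi(s)=s\Gamma_{\nu_1}(s)$. Then $\psi''$ is the variance of a law on $[1-m,m-1]$, so $\psi''\le(m-1)^2$. As in Herbst's argument,

$$
\Gamma'_{\nu_1}(s)=\frac1{s^2}\int_0^sx\,\psi''(x)\,dx\le\frac{(m-1)^2}2.
$$

Hence $\Gamma_{\nu_1}(t_1)\le\Gamma_{\nu_1}(t_2)+\frac12(m-1)^2(t_1-t_2)$.

Now apply (6) to $(t_2,t_2,t_3,\dots,t_m)$. The first two coefficients in that sum add up to $m(m-1)+(m-1)(m-2)=2(m-1)^2$. Adding the two estimates gives exactly $V(t)/2$. ∎

**Proof of Lemma 4.** Let $J=\sum_gq_g\mathrm{KL}(Q_g\|R)$, which we may assume is finite. At each point $z$, choose a score vector $A(z)$ that attains the maximum in Lemma 1 for $(Q_g(z))_g$. Then $S(Q)=\sum_g\mathbb E_{Q_g}[A_g]$.

Let $\nu_g$ be the law of $A_g$ under $R$. Each $A(z)$ lists every element of $\mathcal A_m$ once, so the $\nu_g$ have average $U_m$. For $\lambda>0$, apply (DV) to $\phi=\lambda A_g/q_g$ and then use Lemma 3:

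$$
S(Q)\le\frac J\lambda+\sum_g\Gamma_{\nu_g}(\lambda/q_g)\le\frac J\lambda+\frac\lambda2\,V\big((1/q_g)_g\big).
$$

Taking the infimum over $\lambda$ proves the inequality.

On a two-point set, fix one point $z$. Since scores sum to zero, Pinsker's inequality and Cauchy–Schwarz give

$$
S(Q)=2\sum_gA_g(z)\big(Q_g(z)-R(z)\big)\le\sum_g|A_g(z)|\sqrt{2\,\mathrm{KL}(Q_g\|R)}\le\sqrt{2\,V_0\big((1/q_g)_g\big)\,J}.
$$

This is the claimed bound with $V_0$. ∎

**Proof of Lemma 5.** Comparing coefficients gives

$$
V(t)-V_0(t)=\sum_{l=2}^{\lfloor m/2\rfloor}(m+1-2l)\big(t_{(2l-1)}-t_{(2l)}\big)\ge0.
$$

This vanishes if $m\le3$ or $t$ is constant. For $m\ge4$, put $x=m-3$. The differences in the sum add up to at most $t_{(3)}$, so $V-V_0\le x\,t_{(3)}$. The first three terms of $V_0$ give $V_0\ge\big(2(x+2)^2+x^2\big)t_{(3)}$. Finally,

$$
2(x+2)^2+x^2-18x=(3x-4)(x-2)\ge0
$$

for every integer $x$. Hence $V-V_0\le V_0/18$. ∎

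## D. Comparisons with the Theoretical Bounds

**The bound (1) can fail without independence.** Let $K=m=N=2$. Let $Y$ and $G$ be independent fair bits, and obtain $D$ by flipping $G$ independently with probability $\eta\in(0,\frac12)$. In every domain, including the target, let $X=G$ and $\hat f(X)=X$.

Then $\Delta_T=1$, $r=1$ and $\epsilon=I_D=0$. Also $I_G=H(G\mid D)=h(\eta)$, the binary entropy. So (1) asserts that $1\le\sqrt{2h(\eta)}$. This is false at $\eta=0.1$, where the right side is about $0.81$. Letting $\eta\to0$ shows that no coefficients depending only on $(p_{yg})$ can repair it.

The proof of (1) averages over domains with weights $p(d\mid y,g)$ for a fixed pair $(y,g)$, and later treats that pair as a summation index. This step is valid when the weights do not depend on $(y,g)$.

**Size of the improvement.** Suppose that the classes are equally likely and that $Y$, $G$ and $D$ are independent. The table lists the coefficient of $\sqrt{I_G}$ for $u_{yd}=p_d$.

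The column "Elementary" combines the triangle inequality, Pinsker's inequality for each group, and Cauchy–Schwarz. That argument replaces $V(t)$ by $(m-1)^2\sum_gt_g$. It already achieves the order $r^{-1/2}$, but it loses a factor approaching $\sqrt3$ for many balanced groups.

| Group frequencies | Bound (1) | Elementary | Theorem 2 ($\alpha$) | Lower bound ($\alpha_0$) |
|---|---|---|---|---|
| 4 equal groups | 1.414 | 1.414 | 1.054 | 1.054 |
| 10 equal groups | 1.414 | 1.414 | 0.903 | 0.903 |
| 0.1, 0.2, 0.3, 0.4 | 3.536 | 1.614 | 1.403 | 1.399 |
| 0.01, 0.04, 0.15, 0.80 | 35.36 | 4.076 | 3.976 | 3.967 |

Bound (1) also charges its coefficient a second time, on $\sqrt{I_D}$.

**$V_0$ cannot replace $V$ in general.** In Lemma 4, take $m=4$ and $q=(1,1,1,10)$, so that $V_0=19.1$ and $V=20$. Let $Q_1,Q_2,Q_3$ be the cyclic shifts of $(3,4,8)/15$. Let $Q_4=R$ be uniform on the three letters, so that $R$ is the $q$-weighted average of the $Q_g$.

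At each letter, the four probabilities are $(3,4,5,8)/15$ in some order. Hence $S(Q)=16/5$. Also,

$$
J=\tfrac35\log\tfrac35+\tfrac45\log\tfrac45+\tfrac85\log\tfrac85<0.2671.
$$

Therefore $S(Q)^2/(2J)>19.16>V_0$. Using these laws in every class, with $N=1$, $K\ge3$ and $p_{yg}=q_g/(13K)$, gives $\alpha^*>\alpha_0$.

**Summary:** Wherever the proof of (1) applies, Theorem 2 implies (1), removes its third term, and leaves less than 2.8% to gain in the remaining MI coefficient. Theorem 2 also remains valid when class and group frequencies differ between source domains.
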